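# A Staircase Law for Lazy Prediction Maps in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive Deep Sets (PDS) encode a dataset by gradient descent in a meta-learned reproducing kernel Hilbert space (RKHS). They have been reported to need far fewer training datasets than generic set encoders. We quantify the advantage of this design over lazy learning in one model: Gaussian process regression with an unknown, non-isotropic linear kernel, Gaussian inputs in dimension $d\to\infty$, and context size proportional to $d$.

A lazy learner fits a linear readout on arbitrary fixed features, using ridge regression with a non-vanishing penalty or boundedly many epochs of stable stochastic gradient descent. We prove that the optimal lazy learning curve is a staircase. There are explicit levels $R_0>R_1>\cdots$, decreasing to the Bayes risk, such that a squared error between $R_M$ and $R_{M-1}$ takes $\Theta(d^{2M})$ training examples. A small fixed excess risk $\varepsilon$ therefore costs $d^{\Theta(\log(1/\varepsilon))}$ examples. A linear-kernel PDS encoder, trained by one projected gradient step, needs $O(d^2/\varepsilon)$. The lower bound covers linearized transformers of any size, but not unrestricted feature learning.

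## 1 INTRODUCTION

Neural processes learn a *prediction map*, which turns a labeled context set and a query into a prediction (Garnelo et al., 2018; Nguyen and Grover, 2022). Hämäläinen et al. (2026) proposed to build this map around several steps of gradient descent in an RKHS whose kernel is learned across datasets. Their Predictive Deep Sets often matched transformer baselines with ten to a hundred times less training data. They proved that the encoding is universal and left the explanation of its sample efficiency open.

Their design suggests a specific explanation. The kernel is learned once and then used at every step, whereas a model without this reuse may have to learn each step separately. We ask how much training data one more use of the kernel is worth.

We answer this for linear kernels, Gaussian inputs and squared error, as dimension $d$ and context size grow proportionally. The comparison class consists of all norm-controlled linear readouts of fixed features. The features may compute anything from the context and the query. For this class, each use of the kernel costs a factor of order $d^2$ in training data.

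Our contributions, all in this setting, are:

- We determine the optimal lazy learning curve. Its levels are exact and its thresholds are sharp up to constants (Theorem 5).
- We show that a PDS encoder reaches any fixed excess risk with $O(d^2)$ examples, while no polynomial number lets a lazy learner approach the Bayes risk (Theorem 6).
- We give a lower bound method for fixed feature maps that works although the input distribution depends on the unknown kernel (Proposition 7).

## 2 BACKGROUND

We describe the learning problem (Section 2.1) and the comparison class (Section 2.2).

### 2.1 Prediction Map Learning

A *domain* is a matrix $\Sigma=O\Lambda O^\top$, where $O$ is Haar distributed on $\mathrm O(d)$. The matrix $\Lambda$ is deterministic and diagonal with entries in $[0,\bar s]$. Its spectral distribution converges to a law $\mu$ that is not a point mass.

A *task* is a function $f(x)=w\cdot x$ with $w\sim\mathcal N(0,\Sigma/d)$. Equivalently, $f$ is a Gaussian process with kernel $k_\Sigma(x,x')=x^\top\Sigma x'/d$. Inputs are independent $\mathcal N(0,I_d)$ vectors, and labels have independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$ fixed.

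An *example* consists of a context $Z=(X,Y)$ of $n$ labeled points and one target pair $(x,y)$, all from one task. We assume $n/d\to\alpha\in(0,\infty)$. The learner knows everything except $O$ and receives $N$ independent examples from the domain. Its risk on a new task from that domain is

$$\mathrm{Risk}(\pi)=\mathbb E\big(\pi(x;Z)-w\cdot x\big)^2,$$

averaged over the domain, the training data and the new example.

A sufficient statistic of the context is

$$G=\frac{X^\top X}{\sigma^2d},\qquad v=\frac{X^\top Y}{\sigma^2d},\qquad v\mid G,w\sim\mathcal N(Gw,\,G/d).$$

The spectrum of $G$ converges to a scaled Marchenko–Pastur law $\nu$. Its norm has bounded moments and converges in probability to $(1+\sqrt\alpha)^2/\sigma^2$.

The *Bayes risk* is the risk of the posterior mean when $\Sigma$ is known. That predictor is $x\cdot\hat w_\Sigma$, where $\hat w_A=(I+AG)^{-1}Av$. Constants below may depend on $\mu,\bar s,\alpha,\sigma$, but not on $d$ or $N$.

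### 2.2 Lazy Learning

**Definition 1** (Linear readouts). *A linear readout is a prediction map $\pi(x;Z)=\langle\theta,\Psi(Z,x)\rangle$. The feature map $\Psi$ takes values in a separable Hilbert space and is chosen independently of the domain and the data. The vector $\theta$ is learned. The budget of $\pi$ is*

$$B=\mathbb E\|\theta\|^2\cdot\mathbb E\|\Psi(Z,x)\|^2 .$$

**Definition 2** (Lazy learners). *Fix a constant $K\ge1$. A lazy learner scales its features so that $\|\Psi\|\le1$ and obtains $\theta$ in one of two ways:*

1. *It minimizes $\sum_{t\le N}(\langle\theta,\Psi_t\rangle-y_t)^2+\lambda\|\theta\|^2$ with $\lambda\ge1/K$.*
2. *It runs at most $K$ epochs of stochastic gradient descent (SGD) on $\frac12(\langle\theta,\Psi_t\rangle-y_t)^2$, from zero and with step size at most one. It returns an iterate or an average of iterates.*

Every lazy learner has budget $B\le K(\bar s+\sigma^2)N$ (Appendix A.4). The features may come from a frozen pretrained encoder. They may also be the tangent features of any network linearized at initialization (Jacot et al., 2018; Chizat et al., 2019), including a transformer (Hron et al., 2020).

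## 3 THE STAIRCASE LAW

Section 3.1 defines the levels of the staircase, Section 3.2 states the main results, and Section 3.3 explains the lower bound.

### 3.1 Rounds of Kernel Descent

Consider RKHS gradient descent with kernel $k_A$ on the loss $\frac1{2\sigma^2}\sum_i(h(x_i)-y_i)^2+\frac12\|h\|_{k_A}^2$. Its iterates are $h^{(m)}(x)=x\cdot\hat w^{(m)}$, where

$$\hat w^{(0)}=0,\qquad \hat w^{(m+1)}=(1-\eta)\hat w^{(m)}+\eta A\big(v-G\hat w^{(m)}\big).\tag{1}$$

This is the PDS encoder without residual corrections. We fix $\bar g>(1+\sqrt\alpha)^2/\sigma^2$ and $\eta=1/(1+\bar s\bar g)$. Each step alternates between the data and the kernel, which motivates the following class.

**Definition 3** ($M$-round estimators). *An $M$-round estimator is a finite linear combination of vectors*

$$b_0(G)\,a_1(\Sigma)\,b_1(G)\cdots a_M(\Sigma)\,b_M(G)\,v,$$

*where the polynomials $a_i,b_i$ and the coefficients do not depend on $d$.*

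For a law $\rho$ on $[0,\infty)$ and $t>0$, put $\varphi_\rho(t)=\big(\int(s+t)^{-1}d\rho(s)\big)^{-1}-t$. Define

$$p_0=\int s\,d\mu(s),\qquad \beta_m=\varphi_\nu(1/p_m),\qquad p_{m+1}=\varphi_\mu(1/\beta_m),\qquad R_m=\frac1{1/p_m+\beta_m}.\tag{2}$$

**Proposition 4** (Levels). *In the setting of Section 2.1, the infimum of the limiting risk over $M$-round estimators is $R_M$. The sequence $R_M$ decreases strictly to the limit $R_\infty$ of the Bayes risk. For some constants $c,C>0$,*

$$ce^{-CM}\le R_M-R_\infty\le Ce^{-cM}.$$

See Appendix A.3 for the proof. Recursion (2) is the known state evolution of vector approximate message passing (Ma and Ping, 2017; Rangan et al., 2019). Our main result is that it also describes a learning curve, with $\log N/(2\log d)$ in place of the iteration count.

### 3.2 Main Results

**Theorem 5** (Staircase law). *In the setting of Section 2.1, fix $M\ge0$ and $\varepsilon>0$. There are $c,C>0$, depending also on $M$ and $\varepsilon$, such that the following hold for all large $d$.*

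*(a) Every linear readout with budget $B\le c\,d^{2M+2}$ has risk at least $R_M-\varepsilon$.*

*(b) If $N\ge C\,d^{2M}$, some lazy learner using one epoch of SGD has risk at most $R_M+\varepsilon$.*

*Hence, for $M\ge1$, lazy learners need $\Theta(d^{2M})$ examples to reach a fixed risk in $(R_M,R_{M-1})$. If $N\asymp d^\kappa$ and $\kappa>0$ is not an even integer, their optimal risk converges to $R_{\lfloor\kappa/2\rfloor}$.*

By Proposition 4, a small fixed excess risk $\varepsilon$ costs lazy learners $d^{\Theta(\log(1/\varepsilon))}$ examples. Learning the kernel inside the descent removes the growth of this exponent.

**Theorem 6** (Sample efficiency of PDS). *In the setting of Section 2.1, let $\pi_A(x;Z)=x\cdot\hat w^{(M)}$ be given by (1), with $M\ge1$. Take one gradient step on the empirical squared loss from $A=0$, with the step size specified in Appendix A.5, and project onto $\{0\preceq A\preceq\bar sI\}$. The result $\hat A$ satisfies*

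$$\mathrm{Risk}(\pi_{\hat A})\le R_\infty+C\big(d^2/N+e^{-cM}\big)+o(1).$$

*Here $c,C$ do not depend on $M$, and $o(1)$ refers to $d\to\infty$ with $M$ fixed.*

See Appendices A.4 and A.5 for the proofs. The encoder (1) is a polynomial of degree $M$ in $A$, so it can be written as a linear readout with budget $O(d^{2M})$. It obtains that budget from $d^2$ examples by using the same learned matrix $M$ times. A lazy learner gains only a constant amount of budget per example.

**Remark** (Other training procedures). Part (a) constrains only the budget. With polynomially many examples, a constant gap to the Bayes risk therefore remains under polynomially many epochs or an inverse-polynomial ridge penalty. It also remains for Taylor expansions of a network to any fixed order, provided that the weights and Taylor coefficients have polynomially bounded norms.

### 3.3 A Krylov Barrier

A *flag* is an orthogonal decomposition of $\mathbb R^d$ into $J$ labeled parts of fixed dimensions, each at least $\delta d$. For flags $\mathcal E$ and $\mathcal F$, let $P_i$ and $Q_j$ be the projections onto their parts. Put $\mathcal A=\mathrm{span}\{P_i\}$ and $\mathcal B=\mathrm{span}\{Q_j\}$. Products of spaces denote linear spans, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. In our application the flags are coarsened eigenspaces of $\Sigma$ and $G$.

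**Proposition 7** (Krylov barrier). *Let the flags $\mathcal E,\mathcal F$ and the vectors $u,w,\xi$ have a jointly $\mathrm O(d)$-invariant law, with $\mathcal F$ independent of $(\mathcal E,u,w,\xi)$. Let $v=\sum_jQ_j(a_jw+b_j\xi)$ for fixed real $a_j,b_j$, and set*

$$\mathcal K_0=\mathcal B(\mathbb Rv+\mathcal Au),\qquad \mathcal K_{m+1}=\mathcal B\mathcal A\mathcal K_m .$$

*Let $e$ be the unit vector along the component of $w$ orthogonal to $\mathcal K_M$, or zero if that component vanishes. For all square-integrable scalar functions $c$ and vector-valued functions $\psi$,*

$$\big|\mathbb E\big[c(\mathcal E,u)\;\psi(\mathcal F,v)\cdot e\big]\big|\le C_{J,\delta,M}\;d^{-(M+1)}\,\|c\|_2\,\|\psi\|_2 .$$

See Appendix A.2 for the proof. Two families of reflections cancel the low-degree parts of $c$ and $\psi$ exactly. The two flags are conditionally independent given a bounded number of vectors, and those vectors reveal little about high-degree functions of either flag. A linear readout is a sum of products $c\,\psi$, so it needs budget of order $d^{2M+2}$ to recover a constant part of $w$ outside $\mathcal K_M$.

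## 4 RELATED WORK

**Training data for prediction maps.** Wu et al. (2024) and Lu et al. (2025) analyze the pretraining of one linear attention layer for linear regression. Kim et al. (2024) and Ching et al. (2026) bound the pretraining data that transformers need for minimax nonparametric rates. Turnbull and Simon (2026) study in-context learning by kernel methods, and Gu et al. (2026) compare a kernel learner with a feature learner using the replica method. Saunshi et al. (2020) separate convex from non-convex learning of an initialization. To our knowledge, none of these gives a learning curve that is optimal over all fixed feature maps.

**Lower bounds for kernel methods.** Ghorbani et al. (2021) found a staircase indexed by polynomial degree for rotation-invariant kernels on the sphere. Standard bounds for arbitrary kernels use many nearly orthogonal targets under a common input distribution (Kamath et al., 2020; Abbe et al., 2022). That argument does not directly apply here, because the context labels are inputs and their law depends on $\Sigma$.

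Our budget is an average-case factorization norm, and bounding it through a witness follows the discrepancy method (Linial and Shraibman, 2009). Lemma 8 is related to the Radon transform estimates of Klartag and Regev (2011).

**Iterative methods.** Chewi et al. (2023) use rotation invariance to reduce matrix-vector query algorithms to Krylov methods. Montanari and Wein (2022) relate low-degree estimators to message passing, and Takeuchi (2022) studies Bayes-optimal message passing with long memory. Proposition 4 belongs to this line of work, and we prove it for completeness. The estimator in Theorem 6 follows the moment method of Tripuraneni et al. (2021) and the one-step analysis of Damian et al. (2022).

## 5 A WORKED EXAMPLE

Let the tasks have unit signal variance and lie in an unknown subspace of dimension $d/2$, so that $\mu=\frac12\delta_0+\frac12\delta_2$. Let $\alpha=1/2$. Then $\varphi_\mu(t)=t/(1+t)$, and $\varphi_\nu(t)\to t$ as $\sigma\to0$. Recursion (2) gives $p_M\to1/(M+1)$ and

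$$R_M\to\frac1{2M+2}\qquad(\sigma\to0).$$

| Exponent $\kappa$ in $N=d^\kappa$ | $(0,2)$ | $(2,4)$ | $(4,6)$ | $(6,8)$ | $(8,10)$ | $(10,12)$ |
|---|---|---|---|---|---|---|
| Optimal lazy risk as $d\to\infty$, then $\sigma\to0$ | $1/2$ | $1/4$ | $1/6$ | $1/8$ | $1/10$ | $1/12$ |

For a small fixed noise level, a risk of $0.09$ thus takes $\Theta(d^{10})$ examples for the best lazy learner and $O(d^2)$ for the PDS encoder.

## 6 DISCUSSION

**Summary.** In high-dimensional Gaussian linear regression, the optimal lazy prediction map gains one round of an optimal iterative method each time its training set grows by a factor $d^2$. A PDS encoder obtains any fixed accuracy from $O(d^2)$ examples.

**Limitations.** The baselines of Hämäläinen et al. (2026) learn their features, so our lower bound does not account for those particular experiments. It also does not cover unregularized interpolation with superpolynomial budget. We assume linear kernels and Gaussian inputs, and we measure squared error rather than log-likelihood. The number of rounds is fixed as $d$ grows.

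**Impact.** In this model, no choice of fixed features can substitute for learning the kernel inside the descent, as long as the readout is trained lazily. This includes PDS with a frozen kernel and a lazily trained decoder. It remains open how quickly a fully trained transformer discovers the same reuse of parameters.

# Supplementary Materials

## A MISSING PROOFS

### A.1 Few Vectors Reveal Little About a Flag

**Lemma 8.** *Let a flag $\mathcal E$ and a tuple $\mathcal T$ of at most $L$ vectors have a jointly $\mathrm O(d)$-invariant law. Let $\mathcal V$ be a subtuple in which each vector lies in a prescribed part of $\mathcal E$. Suppose that, conditionally on $\mathcal V$, the function $c(\mathcal E,\mathcal V)$ is orthogonal to all polynomials of degree less than $k$ in the entries of the $P_i$. Then*

$$\|\mathbb E[c\mid\mathcal T]\|_2\le C_{J,\delta,L,k}\;d^{-k/2}\,\|c\|_2 .$$

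We use the following classical facts (Goodman and Wallach, 2009).

- **(R1)** Tensors invariant under an orthogonal group are spanned by pairings, that is, products of Kronecker deltas.
- **(R2)** The irreducible representations $V_\lambda$ of $\mathrm O(d)$ are indexed by partitions, and $V_\lambda$ is realized in traceless tensors of order $|\lambda|$.
- **(R3)** If $V_\lambda$ has a nonzero $\mathrm O(d-m)$-fixed vector, then $\lambda$ has at most $m$ parts. For $d>2m$, it is then the highest weight of $V_\lambda$ under $\mathrm{SO}(d)$. Every dominant weight obtained from $\lambda$ by subtracting a sum of positive roots occurs in $V_\lambda$.

*Proof.* We may assume that $k\ge1$ and that $d$ is large.

**Reduction to a uniform frame.** Condition on $\mathcal V$ and pass to the orthogonal complement of its span. Dimensions change by at most $L$, and we keep the letter $d$. The conditional law is invariant under the orthogonal group of this complement.

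In each part of $\mathcal E$, extend the span of the projected vectors of $\mathcal T$ uniformly at random to dimension $L$. Choose a uniform orthonormal basis of that subspace. Together these bases form a $d\times m$ frame $U$, where $m=JL$.

The tuple $\mathcal T$ is determined by $U$ and by coordinates on which the group acts trivially. The group acts transitively on the pairs $(\mathcal E,U)$. This pair is therefore uniform and independent of the coordinates, so it suffices to bound $\mathbb E[c\mid U]$.

Write $(\mathcal E,U)$ as a Haar rotation of a coordinate flag and of the coordinate vectors in an index set $I_0$, with $|I_0|=m$. Let $\mathsf K$ be the stabilizer of that flag and $\mathsf H=\mathrm O(d-m)$ the stabilizer of that frame. By the Peter–Weyl theorem, conditional expectation preserves isotypic components. Its norm on the component of $V_\lambda$ is

$$\rho_\lambda=\max\big\{\langle S,T\rangle:\ S,T\in V_\lambda,\ \|S\|,\|T\|\le1,\ S\text{ is }\mathsf K\text{-fixed},\ T\text{ is }\mathsf H\text{-fixed}\big\}.$$

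By (R1), a $\mathsf K$-fixed tensor of order $j=|\lambda|$ is a combination of pairings in which each pair carries one of the projections. So only even $j$ occur, and the corresponding functions of $\mathcal E$ are polynomials of degree at most $j/2$. Thus $c$ has no component with $j<2k$. It remains to prove $\rho_\lambda\le Cd^{-k/2}$ for $j\ge2k$.

**Orders $2k\le j\le4k$.** Fix a pairing with its assigned projections. Give its pairs distinct coordinates from the assigned parts. There are at least $(\delta d/2)^{j/2}$ such multi-indices, and at each of them $S$ equals the coefficient of that pairing. All coefficients, and hence all entries of $S$, are therefore $O(d^{-j/4})$.

Let $\Pi$ be the projection onto the coordinates in $I_0$. By (R1), $T$ is a sum over partial pairings. Each pair carries $I-\Pi$, and the unpaired slots carry a tensor supported on $I_0$. The entries of these tensors are entries of $T$, so they have modulus at most one.

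Since $S$ is traceless, replacing every $I-\Pi$ by $-\Pi$ does not change $\langle S,T\rangle$. After this replacement the inner product involves only $O(1)$ entries of $S$. Hence $\rho_\lambda=O(d^{-j/4})=O(d^{-k/2})$.

**Orders $j>4k$.** Let $\mathsf M$ be the Markov operator on frames that draws a flag given the frame and then a new frame given the flag. The norm of $\mathsf M^2$ on the component of $V_\lambda$ is $\rho_\lambda^4$.

Let $U_1,U_0,U_2$ be three consecutive frames of the stationary chain. For $i=1,2$ put $\Gamma_i=U_0^\top U_i$. By invariance,

$$U_i=U_0\Gamma_i+W_iS_i,\qquad S_i=(I-\Gamma_i^\top\Gamma_i)^{1/2},$$

where, given $U_0,\Gamma_1,\Gamma_2$, the frames $W_1,W_2$ are independent and uniform in $U_0^\perp$. With $\Gamma_3=W_1^\top W_2$,

$$\Gamma:=U_1^\top U_2=\Gamma_1^\top\Gamma_2+S_1\Gamma_3S_2 .$$

The overlap of two independent uniform $m$-frames in $\mathbb R^d$ has density

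$$f_d(\Gamma)=z_d^{-1}\det(I-\Gamma^\top\Gamma)^{(d-2m-1)/2}$$

on contractions (Eaton, 1989), and $z_d\sim(2\pi/d)^{m^2/2}$. Thus $\Gamma_3$ has density $f_{d-m}$, independently of $\Gamma_1,\Gamma_2$.

Call the outcome good if $\Gamma_1,\Gamma_2,\Gamma_3$ all have norm at most $d^{-2/5}$. Each of their entries is zero or an inner product of independent uniform unit vectors in dimension at least $\delta d/2$. The bad event therefore has probability $\exp(-\Omega(d^{1/5}))$.

On the good event, $\Gamma-\Gamma_3=O(d^{-4/5})$ and the map $\Gamma_3\mapsto\Gamma$ has Jacobian $1+o(1)$. Also

$$\log f_{d-m}(\Gamma_3)-\log f_d(\Gamma)=O(d\cdot d^{-2/5}\cdot d^{-4/5})+o(1)=o(1).$$

An invariant measure on pairs of frames is determined by the law of the overlap. The good part of $\mathsf M^2$ thus has an integral kernel bounded by $2$, and Hilbert–Schmidt norm at most $2$. The bad part has marginals proportional to the uniform law, so by Cauchy–Schwarz its operator norm is at most its probability. Both parts commute with $\mathrm O(d)$, which gives

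$$\rho_\lambda^4\le2(\dim V_\lambda)^{-1/2}+\exp(-\Omega(d^{1/5})).$$

Suppose $\rho_\lambda\neq0$, so that (R3) applies. The vector $\lambda-(1^{4k},0,\dots,0)$ has nonnegative partial sums, even total and last coordinate zero. It is therefore a sum of positive roots. All permutations of $(1^{4k},0,\dots,0)$ are then weights of $V_\lambda$, and $\dim V_\lambda\ge\binom{\lfloor d/2\rfloor}{4k}$. Hence $\rho_\lambda^4=O(d^{-2k})$, uniformly in $\lambda$. ∎

### A.2 Proof of Proposition 7

**Reflections.** Let $\zeta=(\mathcal E,\mathcal F,u,w,\xi)$. Suppose that the subspaces $\mathcal N_1\subset\cdots\subset\mathcal N_r\subset\mathcal N_{r+1}=\mathbb R^d$ depend equivariantly on $\zeta$. For $s\in\{\pm1\}^r$, let $D_s(\zeta)$ act as the identity on $\mathcal N_1$ and as $s_1\cdots s_i$ on $\mathcal N_{i+1}\ominus\mathcal N_i$. We use three properties.

1. The configuration $D_s(\zeta)\zeta$ has the same law as $\zeta$. Indeed, for an independent Haar matrix $O$ we have $D_s(O\zeta)O\zeta=OD_s(\zeta)\zeta$, and $OD_s(\zeta)$ is Haar distributed given $\zeta$.
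2. The matrix $D_s$ commutes with every symmetric matrix that preserves all $\mathcal N_i$.
3. If a symmetric matrix $T$ maps each $\mathcal N_i$ into $\mathcal N_{i+1}$, then $D_sTD_s$ is affine in $s$. Such a matrix is block tridiagonal, and conjugation multiplies its $i$-th off-diagonal block by $s_i$.

**Splitting by degree.** Put $\chi=\psi(\mathcal F,v)\cdot e$, $\mathcal V_1=(P_iu)_i$ and $\mathcal V_2=(Q_jv,Q_je)_j$. By invariance, $\mathcal E$ given $\mathcal V_1$ is uniform among flags whose parts contain the corresponding vectors. The same holds for $\mathcal F$ given $\mathcal V_2$.

Let $c^{\rm lo}$ be the projection of $c$, conditionally on $\mathcal V_1$, onto polynomials of degree at most $M$ in the $P_i$. Let $\psi^{\rm lo}$ be the coordinatewise projection of $\psi$, conditionally on $\mathcal V_2$, onto polynomials of degree at most $M-1$ in the $Q_j$. For $M=0$ it is zero. The polynomial $\psi^{\rm lo}$ is unchanged when $e$ is replaced by $-e$, because $v$ and the set of compatible flags are unchanged.

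The corresponding projection of $\chi$ is $\chi^{\rm lo}=\psi^{\rm lo}\cdot e$. Write $c^{\rm hi}=c-c^{\rm lo}$ and $\chi^{\rm hi}=\chi-\chi^{\rm lo}$.

**First cancellation.** Take $r=M+1$ and $\mathcal N_i=\mathcal K_{i-1}$. These spaces are $\mathcal B$-invariant. Hence $D_s$ fixes $\mathcal F$, $v$ and $\mathcal V_1$, and multiplies $e$ by $s_1\cdots s_{M+1}$.

By property 3, $c^{\rm lo}(D_s\zeta)$ has degree at most $M$ in $s$. Its product with $s_1\cdots s_{M+1}$ averages to zero over $s$. Property 1 then gives $\mathbb E[c^{\rm lo}\chi]=0$.

**Second cancellation.** For $M\ge1$, take $r=M$ and $\mathcal N_i=\mathcal A\mathcal K_{i-1}$. These spaces are $\mathcal A$-invariant, contain $\mathcal K_0$ and lie in $\mathcal K_M$. Each $Q_j$ maps $\mathcal N_i$ into $\mathcal N_{i+1}$.

Now $D_s$ fixes $\mathcal E$, $u$ and every vector $Q_jv$. It multiplies every vector $Q_je$ by $s_1\cdots s_M$, since $Q_je\perp\mathcal K_M$. So $\chi^{\rm lo}(D_s\zeta)$ equals $s_1\cdots s_M$ times a polynomial of degree at most $M-1$ in $s$, while $c^{\rm hi}$ is unchanged. Averaging gives $\mathbb E[c^{\rm hi}\chi^{\rm lo}]=0$. Therefore, for all $M\ge0$,

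$$\mathbb E[c\chi]=\mathbb E[c^{\rm hi}\chi^{\rm hi}].\tag{3}$$

**The size of $\chi$.** Let $F_j$ be the parts of $\mathcal F$. The vector $e$ lies in $\bigoplus_j(F_j\cap v^\perp)$. Given $(\mathcal F,v)$, its law is invariant under the orthogonal group of each summand. Thus $\mathbb E[ee^\top\mid\mathcal F,v]\preceq I/(\delta d-1)$, and

$$\|\chi^{\rm hi}\|_2\le\|\chi\|_2\le Cd^{-1/2}\|\psi\|_2.\tag{4}$$

**Decoupling.** Let $\mathcal T$ list all vectors obtained by applying at most $2M+3$ of the projections $P_i,Q_j$ to $u$, $w$ or $\xi$. It determines $\mathcal V_1$ and $\mathcal V_2$, which we append to it.

The two flags are independent given $(u,w,\xi)$. Each further vector in $\mathcal T$ is a function of earlier vectors and at most one flag. Revealing such a vector preserves conditional independence, so the flags are independent given $\mathcal T$. By (3), Lemma 8 with $k=M+1$ and $k=M$, and (4),

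$$|\mathbb E[c\chi]|\le\|\mathbb E[c^{\rm hi}\mid\mathcal T]\|_2\,\|\mathbb E[\chi^{\rm hi}\mid\mathcal T]\|_2\le C\,d^{-(M+1)/2}\|c\|_2\cdot d^{-M/2}\,d^{-1/2}\|\psi\|_2 .\qquad∎$$

### A.3 Proof of Proposition 4

**The limiting space.** Write $w=\Sigma^{1/2}\omega$ and $v=Gw+G^{1/2}\xi$ with independent $\omega,\xi\sim\mathcal N(0,I/d)$. Independent orthogonally invariant families of bounded matrices with limiting distributions are asymptotically free (Voiculescu, 1991; Collins and Śniady, 2006). Gaussian quadratic forms concentrate around normalized traces. Inner products among $w$ and words applied to $v$ therefore converge, in probability and in mean, to their values in the following model.

Let $\mathcal A$ and $\mathcal B$ be free commutative unital algebras of self-adjoint elements, with trace $\tau$. They contain nonzero positive elements $\Sigma$ and $G$, respectively, with laws $\mu$ and $\nu$. They act by left multiplication on $L^2(\tau)\oplus L^2(\tau)$, where $\omega=(1,0)$ and $\xi=(0,1)$. Define $w$ and $v$ by the formulas above, and put $\mathcal K_0=\mathcal Bv$ and $\mathcal K_{m+1}=\mathcal B\mathcal A\mathcal K_m$.

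**Lemma 9.** *In this model, $\mathrm{dist}^2(w,\mathcal K_m)=R_m$.*

*Proof.* Let $\mathcal A^0,\mathcal B^0$ be the elements of trace zero, and consider alternating words in them applied to $\omega$ or $\xi$. Let $\mathcal H'$ be the closed span of $\omega$ and the words with leftmost letter in $\mathcal A^0$. Let $\mathcal H''$ be the closed span of $\xi$ and the words with leftmost letter in $\mathcal B^0$. Freeness gives $\mathcal H'\perp\mathcal H''$ and

$$\begin{aligned}\langle bz,b'z'\rangle&=\tau(bb')\langle z,z'\rangle&&(z,z'\in\mathcal H'+\mathbb R\xi),\\ \langle az,a'z'\rangle&=\tau(aa')\langle z,z'\rangle&&(z,z'\in\mathcal H''+\mathbb R\omega),\end{aligned}\tag{5}$$

for $a,a'$ in the closure of $\mathcal A$ and $b,b'$ in the closure of $\mathcal B$.

Define increasing spaces by $\mathcal R_0=0$, $\mathcal S_m=\mathcal Bv+\mathcal B^0\mathcal R_m$ and $\mathcal R_{m+1}=\mathcal A^0\mathcal S_m$. Since $w\in\mathcal H'$, induction gives

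$$\mathcal R_m\subset\mathcal H',\qquad\mathcal S_m\subset\mathbb Rw+\mathcal H'',\qquad\mathcal K_m=\mathcal S_m+\mathcal R_m=\mathcal Bv+\mathcal B\mathcal R_m .$$

The inductive step for the last identity uses $\mathcal A\mathcal K_m=\mathcal A\mathcal S_m=\mathcal S_m+\mathcal R_{m+1}$.

Write $z\in\mathcal S_m$ as $\ell(z)w+z''$ with $z''\in\mathcal H''$. Set

$$p_m=\mathrm{dist}^2(w,\mathcal R_m),\qquad1/\beta_m=\inf\{\|z''\|^2:z\in\mathcal S_m,\ \ell(z)=1\}.$$

We show that these numbers satisfy (2). Clearly $p_0=\tau(\Sigma)$. The first description of $\mathcal K_m$ gives

$$\mathrm{dist}^2(w,\mathcal K_m)=\min_\ell\big[(1-\ell)^2p_m+\ell^2/\beta_m\big]=\frac1{1/p_m+\beta_m}.$$

The second description, with the first line of (5), gives

$$\mathrm{dist}^2(w,\mathcal K_m)=\inf_{b\in\mathcal B}\tau\big[(1-bG)^2p_m+b^2G\big]=\int\frac{d\nu(g)}{g+1/p_m}.$$

Hence $\beta_m=\varphi_\nu(1/p_m)$.

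By the second line of (5), an element of $\mathcal A^0\mathcal S_m$ can be treated as a mean-zero $\mathcal S_m$-valued function on the spectrum of $\mathcal A$. Let $a$ be its coefficient of $w$. With $t=1/\beta_m$,

$$p_{m+1}=\inf_{\tau(a)=0}\tau\big[\Sigma(1-a)^2+ta^2\big]=\inf_{\tau(a')=1}\tau\big[(\Sigma+t)a'^2\big]-t=\varphi_\mu(t).$$

The last equality is Cauchy–Schwarz together with its equality case. ∎

Taking $\mathcal A$ and $\mathcal B$ to be the polynomials in $\Sigma$ and $G$ proves the first claim of Proposition 4.

**Strict decrease.** If $\rho$ is not a point mass, Jensen's inequality gives $0<\varphi_\rho<\int s\,d\rho$ and

$$\varphi_\rho'(t)=\frac{\int(s+t)^{-2}d\rho}{\big(\int(s+t)^{-1}d\rho\big)^2}-1>0 .$$

So $p_1<p_0$, and the map $p_m\mapsto p_{m+1}$ has a continuous positive derivative. Since $\beta_m\le\int g\,d\nu$, the sequence $p_m$ decreases strictly to a fixed point $p_\infty>0$.

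On $[p_\infty,p_0]$, the derivatives of this map and of $p\mapsto\int(g+1/p)^{-1}d\nu$ are bounded below by a positive constant. Thus $R_M$ decreases strictly to some $R_\infty$, and $R_M-R_\infty\ge ce^{-CM}$.

**Convergence.** Suppose $0\preceq A\preceq\bar sI$ and $\|G\|\le\bar g$. Put $H=I+A^{1/2}GA^{1/2}$, so that $I\preceq H\preceq I/\eta$. From (1),

$$|\hat w^{(M)}-\hat w_A|=\big|A^{1/2}(I-\eta H)^MH^{-1}A^{1/2}v\big|\le\bar s(1-\eta)^M|v|.$$

The event $\|G\|>\bar g$ has vanishing probability, and both vectors have bounded fourth moments for fixed $M$. Therefore

$$\mathbb E|\hat w^{(M)}-\hat w_A|^2\le C(1-\eta)^{2M}+o(1).\tag{6}$$

For $A=\Sigma$, the iterate $\hat w^{(M)}$ is an $M$-round estimator, and (6) bounds its excess over the Bayes risk. No estimator beats the Bayes risk. Every limit point of the Bayes risk thus lies in $[R_M-C(1-\eta)^{2M},R_M]$ for every $M$, which proves the remaining claims. ∎

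### A.4 Proof of Theorem 5

**Budget of a lazy learner.** For ridge regression, comparison with $\theta=0$ gives $\lambda\|\theta\|^2\le\sum_ty_t^2$.

For an SGD update with step size $\gamma\le1$, let $r$ and $r_*$ be the residuals of the current iterate $\theta$ and of any comparator $\theta_*$. The next iterate $\theta^+$ satisfies

$$\|\theta^+-\theta_*\|^2-\|\theta-\theta_*\|^2\le-2\gamma r(r-r_*)+\gamma^2r^2\le\gamma r_*^2-\gamma(1-\gamma)r^2.\tag{7}$$

Taking $\theta_*=0$ gives $\|\theta\|^2\le K\sum_ty_t^2$ for every iterate. In both cases $B\le K(\bar s+\sigma^2)N$.

**Part (a): rounding the spectra.** Fix $J$. Order the eigenvalues of $\Sigma$ and of $G$, and split each list into $J$ consecutive blocks of size $d/J+O(1)$. Slightly shifted quantiles of $\mu$ and $\nu$ give uniformly bounded levels $s_i\ge0$ and $g_j>0$, with the lowest $s_i$ equal to zero, such that:

- for large $d$, every eigenvalue of $\Sigma$ in block $i$ is at least $s_i$;
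- the event $\Omega$ that every eigenvalue of $G$ in block $j$ is at most $g_j$, for all $j$, has probability tending to one;
- the uniform laws $\mu_J,\nu_J$ on these levels converge to $\mu,\nu$ as $J\to\infty$.

Let $R_M^J$ be given by (2) for $\mu_J,\nu_J$. Then $R_M^J\to R_M$, and we fix $J$ with $R_M^J>R_M-\varepsilon/2$. We condition the test context on $\Omega$. This multiplies the risk and the budget by at most $1+o(1)$.

**Generating the test example.** Let $\mathcal E$ and $\mathcal F$ be the flags spanned by the blocks of the Haar eigenbases of $\Sigma$ and $G$. Put $\underline\Sigma=\sum_is_iP_i\preceq\Sigma$ and $\overline G=\sum_jg_jQ_j\succeq G$. With independent $\mathcal N(0,I/d)$ vectors $\omega,\omega',\xi,\xi'$, set

$$w_1=\underline\Sigma^{1/2}\omega,\qquad u=(\Sigma-\underline\Sigma)^{1/2}\omega',\qquad w=w_1+u,$$

$$\bar v=\overline Gw+\overline G^{1/2}\xi,\qquad v=G\overline G^{-1}\bar v+\big(G-G^2\overline G^{-1}\big)^{1/2}\xi'.$$

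The matrices $G$ and $\overline G$ commute, so $(w,G,v)$ has the correct law. Given $\mathcal F$, the matrix $G$ can be drawn using independent randomness. By sufficiency, $Z$ can then be drawn from $(G,v)$. Thus $Z$ is a function of $(\mathcal F,\bar v)$ and independent randomness. Also, $\theta$ is independent of $(\omega,\xi,\mathcal F,Z,x)$ given $(\mathcal E,u)$.

**Applying the barrier.** Let $\mathcal K_M$ and $e$ be as in Proposition 7, with $\bar v$ in place of $v$. Assume first that $\Psi$ is deterministic. In an orthonormal basis of the feature space, put

$$c_a=\mathbb E[\theta_a\mid\mathcal E,u],\qquad\psi_a=\mathbb E[\Psi_a(Z,x)\,x\mid\mathcal F,\bar v].$$

The inequalities of Jensen, Bessel and Cauchy–Schwarz give $\sum_a\|c_a\|_2\|\psi_a\|_2\le\sqrt B$. Since $\mathbb E(e\cdot x)^2\le1$,

$$\begin{aligned}\sqrt{\mathrm{Risk}(\pi)}&\ge\mathbb E\big[(w\cdot x-\pi(x;Z))(e\cdot x)\big]\\&=\mathbb E[w\cdot e]-\sum_a\mathbb E[c_a\,\psi_a\cdot e]\\&\ge\mathbb E\,\mathrm{dist}(w,\mathcal K_M)-C_{J,M}\sqrt B\,d^{-(M+1)}.\end{aligned}\tag{8}$$

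For random $\Psi$, condition on it and apply Cauchy–Schwarz once more.

**Evaluating the distance.** Put $v_1=\overline Gw_1+\overline G^{1/2}\xi$. Then

$$\mathcal K_M=(\mathcal B\mathcal A)^M\mathcal Bv_1+\mathcal U,\qquad\mathcal U=(\mathcal B\mathcal A)^{M+1}u\ni u .$$

The space $\mathcal U$ has bounded dimension and is determined by $(\mathcal E,\mathcal F,u)$, which is independent of $(\omega,\xi)$. So $w_1$ and every fixed word applied to $v_1$ have projections onto $\mathcal U$ of mean square $O(1/d)$. Projecting out $\mathcal U$ leaves their limiting Gram matrix unchanged.

The limit is the model of Lemma 9, with $\mathcal A$ and $\mathcal B$ two copies of $\mathbb R^J$ under the uniform measure. Fix bases of $\mathcal A^0$ and $\mathcal B^0$. The space $(\mathcal B\mathcal A)^M\mathcal B$ is spanned by the alternating words in these bases with at most $M$ letters from $\mathcal A^0$, including the empty word.

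These words are linearly independent in $L^2(\tau)$, and every combination $W$ of them satisfies $\|Wv_1\|^2\ge(\min_jg_j)\,\tau(WW^*)$. The limiting Gram matrix of the spanning vectors is therefore nonsingular, and the distance to their span is continuous at the limit. Hence $\mathrm{dist}^2(w,\mathcal K_M)\to R_M^J$ in probability. Fatou's lemma and (8) prove part (a) for sufficiently small $c$.

**Part (b).** Choose an $M$-round estimator with limiting risk below $R_M+\varepsilon/4$. For $M\ge1$, each of its terms can be written as

$$x^\top b_0a_1b_1\cdots a_Mb_Mv=\big\langle a_1\otimes\cdots\otimes a_M,\ (b_0x)\otimes b_1\otimes\cdots\otimes b_{M-1}\otimes(b_Mv)\big\rangle,$$

where $a_i=a_i(\Sigma)$ and $b_i=b_i(G)$. The first tensor depends only on the domain and has squared norm $O(d^M)$. The second depends only on $(Z,x)$. It has squared norm $O(d^M)$ on the event $\{\|G\|\le\bar g,\ |v|\le C_0,\ |x|^2\le2d\}$, whose probability tends to one for a suitable $C_0$.

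Concatenate the second tensors, set them to zero off this event, and rescale. This gives features with $\|\Psi\|\le1$ and a readout $\theta_*(\Sigma)$ with $\|\theta_*\|^2=O(d^{2M})$. Its risk is at most $R_M+\varepsilon/2$ for large $d$, because $\mathbb E(w\cdot x)^4$ is bounded. For $M=0$, clipping the scalar feature $x^\top b_0(G)v$ at a large constant gives the same conclusion.

Run one epoch of SGD, and let $\pi$ use the average of the iterates preceding the $N$ updates. Summing (7), taking expectations and using convexity gives

$$(1-\gamma)\big(\mathrm{Risk}(\pi)+\sigma^2\big)\le R_M+\frac\varepsilon2+\sigma^2+\frac{O(d^{2M})}{\gamma N}.$$

A small constant $\gamma$ and $N\ge Cd^{2M}$ prove part (b). The final assertions of the theorem follow from (a), (b) and $B=O(N)$. ∎

### A.5 Proof of Theorem 6

As a polynomial in $A$, the iterate $\hat w^{(M)}$ has no constant term and has linear term $(1-(1-\eta)^M)Av$. The negative gradient of the empirical loss at $A=0$, over symmetric matrices, is therefore a deterministic positive multiple of

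$$\tilde A=\frac{\sigma^2d^2}{2nN}\sum_{t=1}^Ny_t\big(x_tv_t^\top+v_tx_t^\top\big).$$

We choose the step size that produces $\tilde A$. Since $\mathbb E[y\,xv^\top\mid\Sigma]=n\Sigma/(\sigma^2d^2)$, this estimate is unbiased for $\Sigma$. Moreover $\mathbb E[y^2|x|^2|v|^2]=O(d)$, and projection onto a convex set containing $\Sigma$ cannot increase the distance to $\Sigma$. Thus

$$\mathbb E\|\hat A-\Sigma\|_F^2\le Cd^3/N .$$

On the test context,

$$\hat w_{\hat A}-\hat w_\Sigma=(I+\hat AG)^{-1}(\hat A-\Sigma)(I+G\Sigma)^{-1}v .$$

The first factor has norm at most $1+\bar s\|G\|$, by the identity

$$(I+AG)^{-1}=I-A^{1/2}(I+A^{1/2}GA^{1/2})^{-1}A^{1/2}G.$$

Given $\Sigma$, $G$ and $\hat A$, the vector $(I+G\Sigma)^{-1}v$ is centered with covariance $G(I+\Sigma G)^{-1}/d\preceq G/d$. Hence

$$\mathbb E|\hat w_{\hat A}-\hat w_\Sigma|^2\le\frac Cd\,\mathbb E\|\hat A-\Sigma\|_F^2\le\frac{C'd^2}N .$$

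The risk of $\pi_{\hat A}$ equals the Bayes risk plus $\mathbb E|\hat w^{(M)}-\hat w_\Sigma|^2$. The last display, (6) and Proposition 4 complete the proof. ∎
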